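# Beyond the 1-Sum Composition of MINLP Formulations: Each Further Shared Binary Variable Can Double the Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact formulation of the single-unit commitment problem by Bacci, Frangioni, Gentile and Tavlaridis-Gyparakis rests on a composition lemma: if two mixed-integer sets share one binary variable, then descriptions of their convex hulls jointly describe the convex hull of the composed set. We study two compact sets that share $k$ binary variables. Disjunctive programming then gives an exact formulation at most $2^{k-1}$ times as large as the two given ones together. We prove that this factor cannot be lowered for any $k$. This holds for linear, second-order cone and semidefinite formulations with arbitrary auxiliary variables, even when both sets consist of binary vectors. These examples have dimension exponential in $k$. A second family has linear formulations of size $O(k^3)$, while its composition needs $2^{(1-o(1))k}$ linear or second-order cone constraints. It comes from a converse of the lemma, which applies to every bounded convex MINLP with $k-1$ binary variables that is feasible for all their values and satisfies a linear error bound. Finally, when the shared variables are confined to any given set $Y$ of binary vectors, the worst-case factor is $|Y|$ up to a polynomial in $k$.

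**Key words:** MINLP Formulations, Convex Hull, 1-Sum Composition, Disjunctive Programming, Extension Complexity

## 1. Introduction

Tight formulations of Mixed-Integer NonLinear Programs (MINLP) are often built in pieces: one describes the convex hulls of some simple sub-models and then writes all the descriptions together. The Unit Commitment (UC) problem offers a good example. Bacci et al. (2024) describe the convex hull of the schedules of a thermal unit with ramping constraints and convex costs. They start from a shortest path formulation and attach a perspective reformulation of a dispatch problem to each arc that represents an operating interval. Each dispatch problem has a single binary variable in common with the rest of the model. They call this operation *1-sum composition*, and their Lemma 1 shows that it preserves exactness.

Nothing in that lemma is specific to UC, and its authors propose it as a general tool. In many models, however, two pieces interact through more than one decision. Simply joining the descriptions then fails. For instance, the sets $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$ are disjoint, while their convex hulls meet. The relevant question is therefore how much it costs to restore exactness.

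With $k$ shared binary variables, one can enumerate $k-1$ of them and apply the lemma to the last one. This uses $2^{k-1}$ copies of each piece, and there are reasons to expect something better. Enumeration uses the exactness of the pieces only along $2^{k-1}$ edges of the cube. Moreover, when there are no variables other than the shared ones, it is known to be wasteful: $O(2^k/k)$ inequalities always suffice (Hrubeš and Talebanfard 2023).

In this work we show that no general composition rule improves on enumeration. All the sets we compose are compact, and our lower bounds allow arbitrary auxiliary variables.

- Consider a bounded convex MINLP with $k-1$ binary variables that is feasible for all their values and satisfies a linear error bound. It is the composition, along $k$ binary variables, of two sets whose exact formulations have only a linear overhead in size (Theorem 1).
- For every $k$, the worst-case growth in size is exactly $2^{k-1}$, for linear, second-order cone and semidefinite formulations alike. A single perspective constraint can turn into $2^{k-1}$ of them (Theorem 2).
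- Pieces with linear formulations of size $O(k^3)$ can have a composition that needs $2^{(1-o(1))k}$ linear or second-order cone constraints (Theorem 3). The same growth can occur with one shared variable ranging over $\{0,1,2\}$ (Corollary 1).
- If the shared variables range over a set $Y\subseteq\{0,1\}^k$, the worst-case factor lies between $\Omega(|Y|/k^4)$ and $|Y|$. For semidefinite formulations it equals 1 if and only if $Y$ is affinely independent (Theorem 4).

These results concern the composition technique in general. Our examples are built for the purpose and are not UC instances.

Section 2 defines compositions and sizes and derives the upper bound, and Section 3 reviews earlier work. Section 4 proves the converse of the 1-sum lemma. Sections 5 and 6 give the lower bounds for fixed $k$ and for pieces of polynomial size, respectively. Section 7 treats general sets $Y$, and Section 8 concludes.

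## 2. The composition of MINLP sets

**Definition 1.** For $h=1,2$, let $S^h\subset\mathbb R^{d_h}\times\{0,1\}^k$ be compact, where $d_h\ge0$. Their *$k$-sum* is
$$S^1\oplus S^2=\{(x^1,x^2,y):(x^h,y)\in S^h,\ h=1,2\}.$$

Throughout the paper we write
$$C^h=\operatorname{conv}(S^h),\qquad G=\operatorname{conv}(S^1\oplus S^2),$$
and we assume $G\neq\emptyset$. The set $C^1\oplus C^2$ is defined by the same formula as $S^1\oplus S^2$. The *fiber* of a set over a vector $v$ consists of the values that the other variables can take when $y=v$.

**Definition 2.** A *formulation* of a convex set $C$ is a representation
$$C=\{x:\ \exists\,X_1,\dots,X_t\succeq0\ \text{ with }(x,X_1,\dots,X_t)\in\mathcal L\},$$
where $t\ge1$, $\mathcal L$ is an affine subspace, and the *block* $X_j$ is a symmetric matrix of order $n_j$. Its *size* is $\sum_j n_j$ and its *width* is $\max_j n_j$. For $w\in\{1,2,\infty\}$, we denote by $\operatorname{xc}_w(C)$ the least size of a formulation of width at most $w$.

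Equations and free auxiliary variables are not counted. A block of order 1 is a linear inequality. A block of order 2 is a three-dimensional second-order cone constraint, such as the perspective constraint $p^2\le yz$. Thus $w=1,2,\infty$ correspond to linear, second-order cone and semidefinite formulations.

Taking an affine image or an affine section does not increase the size. For an intersection or a Cartesian product, it suffices to put together the blocks of the given formulations.

The same is true for the convex hull of finitely many bounded convex sets, by the construction of Balas (1998). To see this, let $C$ be nonempty and bounded, define
$$\operatorname{cone}(C)=\{(\lambda,\lambda x):\lambda\ge0,\ x\in C\},$$
and multiply the constant terms in the equations of $\mathcal L$ by a new variable $\lambda$. A solution with $\lambda=0$ gives a recession direction of $C$, so it has $x=0$. A solution with $\lambda<0$ can be added to $|\lambda|$ times any solution with $\lambda=1$, which shows that $C$ is a single point. Hence the homogeneous system describes $\operatorname{cone}(C)$, unless $C$ is a point, in which case the one inequality $\lambda\ge0$ suffices. The convex hull of a union is obtained by summing one point from each cone and requiring the $\lambda$'s to add up to 1.

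For $Y\subseteq\{0,1\}^k$, a *face of $Y$* is the vertex set of a nonempty face of $\operatorname{conv}(Y)$. Let $\nu(Y)$ be the least number of affinely independent faces that cover $Y$. The following upper bound combines known arguments.

**Proposition 1.** *Suppose that $y\in Y$ at all points of $S^1$ and $S^2$, and let $F_1,\dots,F_\nu$ be affinely independent faces covering $Y$. Then*
$$G=\operatorname{conv}\bigcup_{i=1}^{\nu}\{(x^1,x^2,y)\in C^1\oplus C^2:\ y\in\operatorname{aff}(F_i)\}.$$
*Consequently, $\operatorname{xc}_w(G)\le\nu(Y)\,(\operatorname{xc}_w(C^1)+\operatorname{xc}_w(C^2))$.*

*Proof.* Each point of $S^1\oplus S^2$ lies in one of the $\nu$ sets. Conversely, let $(x^1,x^2,y)$ lie in the $i$-th set, and write $(x^h,y)$ as a convex combination of points of $S^h$. Since $F_i$ is a face, only points over $F_i$ occur. Since $F_i$ is affinely independent, the total weight $\lambda_v$ of the points over $v\in F_i$ is the same for $h=1$ and $h=2$. Thus
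$$(x^1,x^2,y)=\sum_{v:\lambda_v>0}\lambda_v\,(x^1_v,x^2_v,v),$$
where $x^h_v$ lies in the convex hull of the fiber of $S^h$ over $v$. The product of two convex hulls is the convex hull of the product, so each $(x^1_v,x^2_v,v)$ belongs to $G$. □

The cube is covered by the $2^{k-1}$ edges parallel to its last axis. Therefore every $k$-sum satisfies
$$\operatorname{xc}_w(G)\le2^{k-1}\big(\operatorname{xc}_w(C^1)+\operatorname{xc}_w(C^2)\big).\tag{1}$$
For $k=1$, Proposition 1 is the 1-sum lemma for compact sets.

## 3. Literature review of compositions and lower bounds

Exact composition along a simplex goes back at least to the clique cutsets of Chvátal (1975). General polyhedral versions are due to Margot (1994) and to Conforti and Pashkovich (2016). Bacci et al. (2024) treat closed, possibly unbounded, nonlinear sets that share one binary variable, under a constraint qualification.

On the negative side, Conforti, Di Summa and Faenza (2020) show that the formulation of Balas for the union of two polytopes is essentially optimal in its number of auxiliary variables. Faenza, Muñoz and Pokutta (2022) show that an exponential dependence on treewidth is unavoidable. Fiorini et al. (2015) prove an exponential lower bound for the correlation polytope, which Kaibel and Weltge (2015) improve to $1.5^k$ for $k$ binary variables. Fawzi and Parrilo (2013) obtain an exponential bound with a smaller base for second-order cone formulations. Kwan, Sauermann and Zhao (2022) construct polytopes with $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$. None of these works compares a composition with the exact formulations of its pieces. To our knowledge, the optimal factor in (1) has not been determined before, even for $k=2$.

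Several of our tools are borrowed.

- We use the description of the parity polytope by Jeroslow (1975). The underlying fact, that non-adjacent vertices of a cube can be cut off independently, also appears in Angulo et al. (2015).
- Lemma 2 is the known additivity of semidefinite rank on block-diagonal matrices (see Fawzi et al. 2015), reproved so as to keep track of the blocks. It concerns joins. The analogous statement for Cartesian products is false (Liu 2026).
- Lemma 4 adapts the induction of Kaibel and Weltge to lopsided set disjointness, whose communication complexity was studied by Pătraşcu (2011).
- The passage to second-order cones combines a standard argument on faces (see Saunderson 2020) with the usual randomized test for equality.
- Section 7 uses random superimposed codes, a notion due to Kautz and Singleton (1964).

## 4. A converse of the 1-sum lemma

Let $k\ge2$, and let $E$ and $O$ be the sets of vectors in $\{0,1\}^k$ with an even and an odd number of ones, respectively. Both $\operatorname{conv}(E)$ and $\operatorname{conv}(O)$ have linear formulations of size $4k-4$, given by the paths in a graph that records the parity of the partial sums (Carr and Konjevod 2005). Jeroslow (1975) proved that
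$$\operatorname{conv}(O)=\{y\in[0,1]^k:\ \|y-v\|_1\ge1\ \text{ for all }v\in E\}.\tag{2}$$

**Lemma 1.** *Every $y\in[0,1]^k\setminus\operatorname{conv}(O)$ can be written as $y=(1-\delta)v+\delta\tilde y$, with $v\in E$, $\tilde y\in\operatorname{conv}(O)$ and $\delta=\|y-v\|_1<1$.*

*Proof.* By (2), some $v\in E$ has $\delta=\|y-v\|_1<1$. Let $v^{(i)}\in O$ be $v$ with its $i$-th entry flipped. Then $y=(1-\delta)v+\sum_i|y_i-v_i|\,v^{(i)}$. □

By Proposition 1, the hull $G$ of any $k$-sum is the convex hull of a MINLP with only $k-1$ binary variables, namely $C^1\oplus C^2$ with $y_1,\dots,y_{k-1}$ binary. We now show that essentially every such MINLP arises in this way. Let $C\subset\mathbb R^d\times[0,1]^{k-1}$ be compact and convex, and write $C_z=\{x:(x,z)\in C\}$.

**Assumption 1.** *There is a constant $L$ such that, for every $z\in\{0,1\}^{k-1}$, the set $C_z$ is nonempty and*
$$\min_{\hat x\in C_z}\|x-\hat x\|_\infty\le L\,\|\bar z-z\|_1\qquad\text{for all }(x,\bar z)\in C.$$

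If $C$ is a polytope and all these sets $C_z$ are nonempty, the inequality holds by the error bound of Hoffman (1952). No tightness is required of $C$.

**Theorem 1.** *Under Assumption 1, there are compact sets $S^1$ and $S^2$ such that*
$$S^1\oplus S^2=\{(x,z,y_k):\ (x,z)\in C,\ (z,y_k)\in E\},$$
$$\operatorname{xc}_w(C^1)\le\operatorname{xc}_w(C)+2d+4k,\qquad\operatorname{xc}_1(C^2)\le4k.$$
*Thus the $k$-sum is the mixed-integer set of $C$ with a parity bit appended. Moreover, the projection of $C^1\oplus C^2$ on $(x,z)$ contains $C$.*

*Proof.* Write $y=(z,y_k)$. Let $M=L+\max\{\|x\|_\infty:(x,z)\in C\}$ and $B=[-M,M]^d$. Define
$$S^1=\{(x,y):y\in E,\ x\in C_z\}\cup(B\times O),\qquad S^2=E.$$
The claims on $S^1\oplus S^2$ and on $C^2$ are immediate. With $R=C\times[0,1]$, we show that
$$C^1=\operatorname{conv}\big(R\cup(B\times\operatorname{conv}(O))\big).\tag{3}$$
This gives the bound on $\operatorname{xc}_w(C^1)$. The only nontrivial inclusion is $R\subseteq C^1$.

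Let $(x,y)\in R$. If $y\in\operatorname{conv}(O)$, the point lies in $B\times\operatorname{conv}(O)\subseteq C^1$. Otherwise take $v,\tilde y,\delta$ from Lemma 1. Assumption 1 provides $\hat x$ with $(\hat x,v)\in S^1$ and $\|x-\hat x\|_\infty\le L\delta$. If $\delta=0$ we are done. If $\delta>0$, then $\tilde x=\hat x+(x-\hat x)/\delta$ belongs to $B$, and
$$(x,y)=(1-\delta)(\hat x,v)+\delta(\tilde x,\tilde y)\in C^1 .$$
This proves (3). The last claim follows from $R\subseteq C^1$, because $\operatorname{conv}(E)$ projects onto $[0,1]^{k-1}$. □

Joining two exact formulations can therefore be as weak as the continuous relaxation of any MINLP that satisfies Assumption 1. The large fibers over $O$ make the first formulation exact, and the second piece then removes them.

## 5. The exact cost of a $k$-sum

To match the constant in (1), we need a set whose least formulation size is known exactly. We obtain one from the factorization theorem of Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013).

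**Proposition 2.** *A nonempty compact convex set $C$ has a formulation with blocks of orders $n_1,\dots,n_t$ if and only if there are positive semidefinite matrices $A_j(a)$ and $B_j(x)$ of order $n_j$ such that*
$$a(x)=\sum_j\langle A_j(a),B_j(x)\rangle$$
*for all $x\in C$ and all affine functions $a$ that are nonnegative on $C$.*

The theorem is usually stated for extreme points, extreme inequalities and strictly feasible formulations. Nonnegative combinations remove the first two restrictions. Restricting each block to the smallest face that contains its feasible values removes the third.

For a nonempty compact convex set $Q$, the *join* of $N$ copies of $Q$ is
$$J_N(Q)=\Big\{(\lambda_i,x^i)_{i=1}^N:\ (\lambda_i,x^i)\in\operatorname{cone}(Q),\ \sum_i\lambda_i=1\Big\}.$$

**Lemma 2.** *Suppose that $J_N(Q)$ has a formulation with blocks of orders $n_1,\dots,n_t$. Then there are integers $n_{ij}\ge0$ with $\sum_i n_{ij}\le n_j$ such that, for each $i$, the set $Q$ has a formulation with blocks of orders $n_{i1},\dots,n_{it}$ (blocks of order 0 are omitted). In particular, $\operatorname{xc}_w(J_N(Q))=N\operatorname{xc}_w(Q)$.*

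*Proof.* For an affine function $a(x)=a_0+c^\top x$ that is nonnegative on $Q$, the function $a^{(i)}=a_0\lambda_i+c^\top x^i$ is nonnegative on the join. For $x\in Q$, let $x^{(i)}$ be the point of the join with $(\lambda_i,x^i)=(1,x)$. Then $a^{(i)}(x^{(i)})=a(x)$, and $a^{(i)}(x^{(i')})=0$ for $i'\ne i$.

Apply Proposition 2 to the join. Let $V_{ij}$ be the sum of the ranges of the matrices $B_j(x^{(i')})$ over all $x\in Q$ and $i'\le i$, with $V_{0j}=\{0\}$. Let $\Pi_{ij}$ be the orthogonal projector on $V_{ij}\cap V_{i-1,j}^\perp$, and let $n_{ij}$ be its rank. Then $\sum_i n_{ij}\le n_j$.

Two positive semidefinite matrices with zero inner product have orthogonal ranges. Hence $A_j(a^{(i)})$ vanishes on $V_{i-1,j}$. Since $B_j(x^{(i)})$ has its range in $V_{ij}$, we get
$$a(x)=\sum_j\big\langle\Pi_{ij}A_j(a^{(i)})\Pi_{ij},\ \Pi_{ij}B_j(x^{(i)})\Pi_{ij}\big\rangle .$$
Proposition 2 now gives the formulation of $Q$. The inequality $\operatorname{xc}_w(J_N(Q))\le N\operatorname{xc}_w(Q)$ follows from the definition of the join. □

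We next construct a piece that contains $N=2^{k-1}$ copies of $Q$, on disjoint groups of variables, but whose convex hull can be described with one copy. Let $Q\subseteq[0,1]^d$ be compact, convex and *down-closed*, meaning that $0\le x'\le x\in Q$ implies $x'\in Q$. We use variables $x=(x^v)_{v\in E}$, with $x^v\in\mathbb R^d$, and we denote by $e_v$ the unit vectors of $\mathbb R^E$. Define
$$
\begin{aligned}
S^1&=\{(x,y):\ y\in E,\ x^y\in Q,\ x^v=0\text{ for }v\ne y\}\ \cup\ \big([0,1]^{Nd}\times O\big),\\
S^2&=\{(e_y,y):\ y\in E\}.
\end{aligned}\tag{4}
$$
Let $R$ be the set of pairs $(x,y)$ for which some $\lambda\in\mathbb R^E_+$ satisfies
$$\sum_v\lambda_v=1,\qquad y=\sum_v\lambda_vv,\qquad0\le x^v\le\lambda_v\mathbf 1\quad(v\in E),\qquad\sum_vx^v\in Q.$$

**Lemma 3.** *For the sets (4), $C^1=\operatorname{conv}\big(R\cup([0,1]^{Nd}\times\operatorname{conv}(O))\big)$. Hence $C^1$ has a formulation made of the blocks of any formulation of $Q$ and at most $N(4d+2)$ linear inequalities.*

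*Proof.* The points of $S^1$ with $y\in E$ belong to $R$, so it suffices to prove $R\subseteq C^1$. Let $(x,y)\in R$, with weights $\lambda$. If $y\in\operatorname{conv}(O)$ there is nothing to prove. Otherwise take $v,\tilde y,\delta$ from Lemma 1.

The function $\|\cdot-v\|_1$ is affine on the cube, so $\delta=\sum_u\lambda_u\|u-v\|_1$. Therefore $x^u\le\lambda_u\mathbf 1\le\delta\mathbf 1$ for every $u\ne v$. Also $x^v\in Q$, because $Q$ is down-closed.

Set $\hat x^v=\tilde x^v=x^v$. For $u\ne v$, set $\hat x^u=0$ and $\tilde x^u=x^u/\delta$, with $\tilde x^u=0$ if $\delta=0$. Then $(\hat x,v)\in S^1$, $\tilde x\in[0,1]^{Nd}$, and
$$(x,y)=(1-\delta)(\hat x,v)+\delta(\tilde x,\tilde y)\in C^1 .$$
Apart from the formulation of $Q$, each of the two sets in the union needs at most $N(2d+1)$ inequalities. □

We can now show that (1) is sharp.

**Theorem 2.** *Let $k\ge2$.*

*(a) For every $w\in\{1,2,\infty\}$ and $\varepsilon>0$, there are sets $S^1,S^2$ of binary vectors whose $k$-sum satisfies*
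$$\operatorname{xc}_w(G)\ge(2^{k-1}-\varepsilon)\big(\operatorname{xc}_w(C^1)+\operatorname{xc}_w(C^2)\big).$$

*(b) There is a $k$-sum in which $C^2$ is a simplex and $C^1$ has a formulation with linear inequalities and one block of order 2, while every formulation of $G$ of width at most 2 has at least $2^{k-1}$ blocks of order 2. This holds however many linear inequalities are used.*

*Proof.* For the sets (4), $C^2$ is a simplex with $N$ vertices. The hull $G$ is $J_N(Q)$ together with the equation $y=\sum_v\lambda_vv$. With $s=\operatorname{xc}_w(Q)$, Lemmas 2 and 3 give
$$\frac{\operatorname{xc}_w(G)}{\operatorname{xc}_w(C^1)+\operatorname{xc}_w(C^2)}\ \ge\ \frac{Ns}{s+N(4d+3)}.\tag{5}$$

(a) Lee, Raghavendra and Steurer (2015) prove that, for some $c>0$ and all large $d$, there is a graph on $d$ vertices whose stable set polytope $Q$ has $\operatorname{xc}_\infty(Q)\ge2^{d^c}$. These polytopes are down-closed and have $s/d\to\infty$, so the right-hand side of (5) tends to $N$. All fibers of $S^1$ are 0/1 polytopes. Replacing $S^1$ by its binary points therefore changes neither $C^1$ nor $G$.

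(b) Take $Q=\{(p,\zeta)\in\mathbb R^2_+:p^2+\zeta\le1\}$. This set is down-closed and has a formulation with one block of order 2, so Lemma 3 gives the formulation of $C^1$. Now apply Lemma 2 to a formulation of $G$ of width at most 2. Since $Q$ is not a polyhedron, for each $i$ there is a $j$ with $n_{ij}=2$. Since $\sum_i n_{ij}\le2$, these $N$ indices $j$ are distinct. □

## 6. Compositions of formulations of polynomial size

The pieces in Theorem 2 are themselves exponentially large in $k$. For linear and second-order cone formulations, we now show that the base 2 remains optimal when the pieces are small.

Let $b\ge1$, $q=2^b$ and $V=\{0,1\}^b$, and let $\mathcal D$ be the family of all subsets of $V$ with $q/2$ elements. For $D\in\mathcal D^r$ and $z\in V^r$, define
$$m(D,z)=|\{i:z_i\notin D_i\}|.$$
Let $\mu_r$ be the uniform probability distribution on the pairs with $m(D,z)=0$. A *rectangle* is the product of a subset of $\mathcal D^r$ and a subset of $V^r$. We call it *clean* if it contains no pair with $m(D,z)=1$.

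**Lemma 4.** *Every clean rectangle has $\mu_r$-measure at most $\gamma^r$, where $\gamma=(2b+1)/q$.*

The proof is given in the Appendix.

**Theorem 3.** *For every large $k$ there is a $k$-sum with $\operatorname{xc}_1(C^1)=O(k^3)$ and $\operatorname{xc}_1(C^2)\le4k$ that has the following property. Every extended description of $G$ by equations, linear inequalities and second-order cone constraints of arbitrary dimension has at least*
$$2^{\,k-O(k\log\log k/\log k)}$$
*inequalities and cone constraints in total.*

*Proof.* Let $b=\lfloor\frac12\log_2k\rfloor$ and $r=\lfloor(k-1)/b\rfloor$. Divide the first $rb$ coordinates of $z\in[0,1]^{k-1}$ into groups $z_1,\dots,z_r$ of length $b$. The remaining coordinates play no role. Let $C$ be the polytope defined by nonnegative variables $x_{iv}$ and $x_{iv,i'v'}$, for $i<i'$ and $v,v'\in V$, subject to
$$\sum_vx_{iv}=1,\qquad\sum_vx_{iv}\,v=z_i,\qquad\sum_{v'}x_{iv,i'v'}=x_{iv},\qquad\sum_vx_{iv,i'v'}=x_{i'v'}.$$
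It has $O(r^2q^2+k)=O(k^3)$ variables and inequalities. For binary $z$ there is exactly one solution: $x_{iv}$ indicates whether $z_i=v$, and $x_{iv,i'v'}=x_{iv}x_{i'v'}$. Assumption 1 holds, so Theorem 1 provides pieces of the stated sizes. The hull $G$ of their $k$-sum is the convex hull of these solutions, with the parity bit appended.

For $D\in\mathcal D^r$, consider the affine function
$$a_D=1-\sum_i\sum_{v\notin D_i}x_{iv}+2\sum_{i<i'}\ \sum_{v\notin D_i,\ v'\notin D_{i'}}x_{iv,i'v'} .$$
At the solution associated with $z$ it equals $(1-m(D,z))^2$. Thus $a_D$ is nonnegative on $G$ and vanishes at some point of $G$.

Suppose that $G$ is the projection of a set $P$ defined by equations and by constraints $\ell_j(\xi)\in K_j$, for $j=1,\dots,t$. Here each $\ell_j$ is an affine map, and each $K_j$ is a half-line or a second-order cone. For every $z\in V^r$, choose a point $\xi^z\in P$ that projects to a solution associated with $z$. For every $D$, choose $\xi^D$ in the relative interior of $\{\xi\in P:a_D(\xi)=0\}$. Let $F_j(D)$ be the smallest face of $K_j$ containing $\ell_j(\xi^D)$. We claim that
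$$m(D,z)=1\quad\Longleftrightarrow\quad\ell_j(\xi^z)\in F_j(D)\ \text{ for all }j.\tag{6}$$

Consider $\xi'=\xi^D+\eta(\xi^D-\xi^z)$ for small $\eta>0$. If $m(D,z)=1$, then $\xi'\in P$ by the choice of $\xi^D$. So $\ell_j(\xi^D)$ is a proper convex combination of the points $\ell_j(\xi')$ and $\ell_j(\xi^z)$ of $K_j$, and the latter belongs to $F_j(D)$. Conversely, suppose that the right-hand side of (6) holds. Since $\ell_j(\xi^D)$ lies in the relative interior of $F_j(D)$, we have $\xi'\in P$. Then $0\le a_D(\xi')=-\eta\,a_D(\xi^z)$, which forces $m(D,z)=1$.

Let $N_j=\{(D,z):\ell_j(\xi^z)\notin F_j(D)\}$. By (6), these sets cover the support of $\mu_r$, and none contains a pair with $m(D,z)=1$.

Fix $j$. Every face of $K_j$ is $\{0\}$, a ray, or $K_j$ itself. Finitely many rays occur as a face $F_j(D)$ or are spanned by a nonzero vector $\ell_j(\xi^z)$. Color each of them red or blue, independently and uniformly. The rectangle
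$$\{D:\ F_j(D)\text{ is }\{0\}\text{ or a red ray}\}\times\{z:\ \ell_j(\xi^z)\text{ spans a blue ray}\}$$
is contained in $N_j$, so it is clean. It contains each pair of $N_j$ with probability at least $1/4$. Lemma 4 therefore gives $\mu_r(N_j)\le4\gamma^r$, and hence $t\ge\gamma^{-r}/4$. Since $k-b\le rb\le k$, we conclude that
$$\log_2t\ \ge\ k-b-2-\frac kb\log_2(2b+1).\qquad\square$$

The 1-sum lemma also requires its one shared variable to be binary. Allowing a third value already removes every polynomial bound.

**Corollary 1.** *For every large $k$ there are two compact mixed-integer sets that share only one variable, with values in $\{0,1,2\}$, and whose convex hulls have linear formulations of size $O(k^3)$, while the convex hull of their composition obeys the lower bound of Theorem 3.*

*Proof.* Take the sets of Theorem 3, and call the new shared variable $\sigma$. Let
$$\hat C=\operatorname{conv}\big((C^1\times\{0\})\cup(\{0\}\times\operatorname{conv}(E)\times\{2\})\big).$$
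The first piece consists of the points $(x,y,\sigma)\in\hat C$ with $y$ binary and $\sigma$ integer. Its convex hull is $\hat C$, which has a linear formulation of size $O(k^3)$.

A point of this piece with $\sigma=1$ is the midpoint of some $(x',y',0)$ and $(0,y'',2)$ in $\hat C$. As $y$ is binary, $y'=y''=y\in E$. The points with $\sigma=1$ are therefore exactly the points $(x'/2,y,1)$ with $(x',y)\in S^1\oplus S^2$.

The second piece is $\{(\theta,\sigma)\}=\{(0,0),(1,1),(0,2)\}$. The face $\theta=1$ of the convex hull of the composition is affinely isomorphic to $G$. □

## 7. Other sets of shared values

In a given model the shared variables often cannot take all $2^k$ values. For instance, they may be arc variables of a path. For $Y\subseteq\{0,1\}^k$, let $\varphi_w(Y)$ be the supremum of
$$\frac{\operatorname{xc}_w(G)}{\operatorname{xc}_w(C^1)+\operatorname{xc}_w(C^2)}$$
over all $k$-sums whose pieces have $y\in Y$ and finite $\operatorname{xc}_w(C^h)$. Proposition 1 gives $\varphi_w(Y)\le\nu(Y)\le|Y|$.

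For lower bounds, we again let one copy of $Q$ check several groups of variables. Let $A\subseteq Y$ be nonempty. A finite set $\mathcal B\subset\mathbb R^A_+$ *isolates* $A$ if, for every face $F$ of $Y$ contained in $A$ and every $v\in F$, some $\beta\in\mathcal B$ has $\beta_v>0$ and $\beta_u=0$ for all $u\in F\setminus\{v\}$.

Let $Q\subseteq[0,1]^d$ be a polytope, and write $\xi=(\lambda_v,x^v)_{v\in A}$. Consider the linear constraints
$$\lambda\ge0,\qquad\sum_v\lambda_v=1,\qquad y=\sum_v\lambda_vv,\qquad0\le x^v\le\lambda_v\mathbf 1\quad(v\in A).\tag{7}$$
We define two polytopes $J\subseteq R_{\mathcal B}$ in the variables $(\xi,y)$, both subject to (7).

- In $J$ we require $(\lambda_v,x^v)\in\operatorname{cone}(Q)$ for every $v\in A$. Thus $J$ is a join of $|A|$ copies of $Q$.
- In $R_{\mathcal B}$ we only require $\sum_v\beta_v(\lambda_v,x^v)\in\operatorname{cone}(Q)$ for every $\beta\in\mathcal B$.

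With $B=\{\xi:\|\xi\|_\infty\le M\}$, set
$$S^1=\{(\xi,y)\in J:\ y\in A\}\cup\big(B\times(Y\setminus A)\big),\qquad S^2=A.\tag{8}$$
For these sets $G=J$.

**Lemma 5.** *If $\mathcal B$ isolates $A$ and $M$ is large enough, then every convex set $R$ with $J\subseteq R\subseteq R_{\mathcal B}$ satisfies*
$$C^1=\operatorname{conv}\big(R\cup(B\times\operatorname{conv}(Y\setminus A))\big).$$

*Proof.* It suffices to show that each of the finitely many vertices $(\xi,y)$ of $R_{\mathcal B}$ belongs to $C^1$ for large $M$. Let $F$ be the face of $Y$ whose convex hull contains $y$ in its relative interior. By (7), $(\lambda_v,x^v)=0$ for $v\in A\setminus F$.

If $F\subseteq A$, isolation gives $(\lambda_v,x^v)\in\operatorname{cone}(Q)$ for every $v\in F$. Hence $(\xi,y)\in J\subseteq C^1$.

Otherwise choose $u\in F\setminus A$, and write $y=\sum_{v\in F}\theta_vv$ as a convex combination with all $\theta_v>0$. For $v\in F\setminus\{u\}$, choose $\xi_v$ in the fiber of $S^1$ over $v$, taking $\xi_v=0$ when $v\notin A$. The equation $\xi=\sum_v\theta_v\xi_v$ then determines $\xi_u$ independently of $M$. For large $M$ we have $\xi_u\in B$, and hence $(\xi,y)\in C^1$. □

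Let $\alpha(Y)$ be the largest number of pairwise non-adjacent vertices of $\operatorname{conv}(Y)$.

**Theorem 4.** *Let $Y\subseteq\{0,1\}^k$ have at least two elements, and let $w\in\{1,2,\infty\}$.*

*(a) $\alpha(Y)\le\varphi_w(Y)\le\nu(Y)$.*

*(b) $\varphi_w(Y)\ge c\,|Y|/(k\log_2|Y|)^2$ for an absolute constant $c>0$.*

*(c) $\varphi_\infty(Y)=1$ if and only if $Y$ is affinely independent.*

*Proof.* Let $Q$ range over the polytopes used in Theorem 2(a), so that $s=\operatorname{xc}_w(Q)$ satisfies $s/d\to\infty$. For the sets (8), Lemma 2 gives $\operatorname{xc}_w(G)=|A|s$. Lemma 5 with $R=R_{\mathcal B}$ gives
$$\operatorname{xc}_w(C^1)+\operatorname{xc}_w(C^2)\le|\mathcal B|s+O(|Y|d).$$
Therefore
$$\varphi_w(Y)\ge|A|/|\mathcal B|\qquad\text{whenever }\mathcal B\text{ isolates }A.\tag{9}$$

(a) If the elements of $A$ are pairwise non-adjacent, every face contained in $A$ is a single vertex. Then $\mathcal B=\{\mathbf 1\}$ isolates $A$, and (9) applies. The upper bound is Proposition 1.

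(b) Let $\Lambda=(k+1)\log_2|Y|$ and $\rho=\lceil\Lambda\rceil+2$. A pair $(F,v)$, with $F$ a face and $v\in F$, is determined by a list of $k+1$ elements of $F$ that starts with $v$ and affinely spans $F$. Hence there are at most $2^\Lambda$ such pairs.

A uniformly random subset of $Y$ contains a face with more than $\rho$ elements with probability at most $1/4$. It has at least $|Y|/2$ elements with probability at least $1/2$. We can therefore fix $A$ with $|A|\ge|Y|/2$ such that every face contained in $A$ has at most $\rho$ elements.

Draw $\beta\in\{0,1\}^A$ with independent entries, each equal to 1 with probability $1/\rho$. For a given pair $(F,v)$ with $F\subseteq A$, this vector meets the isolation requirement with probability at least $\rho^{-1}(1-1/\rho)^{\rho-1}\ge1/(e\rho)$. So $\lceil e\rho\Lambda\rceil$ independent draws fail to isolate $A$ with probability at most $2^\Lambda e^{-\Lambda}<1$. The claim follows from (9).

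(c) If $Y$ is affinely independent, then $\nu(Y)=1$ and (a) applies. Otherwise some $u\in Y$ lies in the affine hull of $A=Y\setminus\{u\}$, so $A$ is not a face. With $p=|A|$, every face contained in $A$ has at most $p-1$ elements. Choose vectors $g_v\in\mathbb R^{p-1}$, for $v\in A$, any $p-1$ of which are linearly independent.

Take a homogeneous formulation of $\operatorname{cone}(Q)$ of size $s$, and regard its blocks as one block-diagonal matrix. For each $v\in A$, introduce such a matrix $X_v$, tied to $(\lambda_v,x^v)$ by the equations of the formulation but not required to be positive semidefinite. Let $R$ be the set of pairs $(\xi,y)$ described by (7), by these equations, and by the single constraint
$$\sum_{v\in A}g_vg_v^\top\otimes X_v\succeq0,\tag{10}$$
which has order $(p-1)s$. Clearly $J\subseteq R$.

For $f\in\mathbb R^{p-1}$, put $\beta_v=(f^\top g_v)^2$. Constraint (10) implies $\sum_v\beta_vX_v\succeq0$. Since the equations are homogeneous, it follows that $\sum_v\beta_v(\lambda_v,x^v)\in\operatorname{cone}(Q)$. By linear independence, finitely many choices of $f$ give a set $\mathcal B$ that isolates $A$, and $R\subseteq R_{\mathcal B}$. Lemma 5 now bounds the total size of the pieces by $(p-1)s+O(|Y|d)$. Hence $\varphi_\infty(Y)\ge p/(p-1)>1$. □

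Part (a) is exact when the shared variables are the one-hot encodings of $j$ independent choices, with $q_1\le\dots\le q_j$ alternatives. Fixing the first $j-1$ choices leaves a simplex. On the other hand, the patterns whose last choice equals the sum of the others modulo $q_j$ are pairwise non-adjacent. Therefore $\varphi_w(Y)=q_1\cdots q_{j-1}$.

The construction also applies to repeated composition, which is how the 1-sum lemma is used for UC. Take $Y=\{0,1\}^{2j}$ and let $A$ consist of the vectors with $y_{2i-1}=y_{2i}$ for all $i$. These $2^j$ vectors are pairwise non-adjacent. The restriction of $S^1$ in (8) to $A$ is obtained by $j$ successive 2-sums with the set $\{(0,0),(1,1)\}$. Thus $j$ such compositions can multiply the size by a factor arbitrarily close to $2^j$, whereas 1-sums never do more than add the sizes.

## 8. Conclusions

For compact sets, the 1-sum lemma combined with enumeration is worst-case optimal among all ways of building an exact formulation of a $k$-sum. The first shared binary variable is free, and each further one can double the size, whether the formulations are linear, second-order cone or semidefinite. For linear and second-order cone formulations, the growth $2^{(1-o(1))k}$ occurs even with pieces of polynomial size. Any better composition result must therefore use more about the pieces than the exactness and the size of their formulations.

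Two questions remain open. The first is the exact value of $\varphi_w(Y)$ when $\alpha(Y)<\nu(Y)$. In particular, we do not know whether Theorem 4(c) holds for linear formulations. The second is whether the base 2 in Theorem 3 also holds for semidefinite formulations.

## Appendix A: Proof of Lemma 4

We use induction on $r$. The case $r=0$ is trivial. Let $\mathcal X\times Z$ be a clean rectangle in $\mathcal D^r\times V^r$. For $D\in\mathcal D^{r-1}$ and $z\in V^{r-1}$, define
$$U(D)=\{H\in\mathcal D:(D,H)\in\mathcal X\},\qquad W(z)=\{v\in V:(z,v)\in Z\}.$$
For $H\in\mathcal D$ and $v\in V$, consider the rectangles
$$
\begin{aligned}
\mathcal R_H&=\{D:H\in U(D)\}\times\{z:W(z)\cap H\ne\emptyset\},\\
\mathcal R^v&=\{D:\text{some member of }U(D)\text{ contains }v\}\times\{z:v\in W(z)\}.
\end{aligned}
$$
Every pair in one of them extends to a pair of $\mathcal X\times Z$ with the same value of $m$. They are therefore clean, and by induction their $\mu_{r-1}$-measure is at most $\gamma^{r-1}$.

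Fix $(D,z)$ with $m(D,z)=0$, and write $U=U(D)$ and $W=W(z)$. We claim that, for $H$ uniform in $\mathcal D$ and $v$ uniform in $V$,
$$\mu_1(U\times W)\ \le\ \frac{2b}{q}\,\Pr_H\big[(D,z)\in\mathcal R_H\big]+\frac1q\,\Pr_v\big[(D,z)\in\mathcal R^v\big].\tag{11}$$

We may assume that $U$ and $W$ are nonempty. Since $\mathcal X\times Z$ is clean, $W\subseteq H$ for every $H\in U$. With $\pi=|U|/|\mathcal D|$, it follows that
$$\mu_1(U\times W)=\frac{2\pi|W|}{q},\qquad\Pr_H\big[(D,z)\in\mathcal R_H\big]=\pi,\qquad\Pr_v\big[(D,z)\in\mathcal R^v\big]=\frac{|W|}{q}.$$
If $|W|\le b$, the first term on the right of (11) is already at least the left-hand side. If $|W|\ge b+1$, then
$$\pi\le\Pr_H[W\subseteq H]\le2^{-|W|}\le\frac1{2q},$$
and the second term suffices. This proves (11).

Finally, $\mu_r=\mu_{r-1}\times\mu_1$. Averaging (11) over $(D,z)$ with respect to $\mu_{r-1}$ gives
$$\mu_r(\mathcal X\times Z)\le\Big(\frac{2b}{q}+\frac1q\Big)\gamma^{r-1}=\gamma^r.\qquad\square$$
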